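# Localization on distributive lattices and ordered random solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a localization theorem for finite distributive lattices. Given one real function, every log-supermodular distribution is a mixture of distributions that give the function the same mean and are each generated by at most two independent coins. We use the theorem to study conditions that, like the one of Brumelle, Granot and Liu [Discrete Optim. 2 (2005) 123–134], do not prescribe which of two objects is the larger. The Ahlswede–Daykin four functions theorem holds under such a condition with the best possible constant 9/8. A four-point inequality is necessary and sufficient for two measures to have a coupling with comparable values under every log-supermodular reweighting. Consequently, two real-valued submodular set functions have comparable minimizers under every common linear perturbation if and only if their perturbed Gibbs distributions have such a coupling at every temperature. These characterizations concern two parameter values at a time. The four-point inequality does not suffice for three.

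*MSC:* 90C31; 90C27; 60E15; 06D05

*Keywords:* Localization; Four functions theorem; Ordered coupling; Ordered optimal solutions; Parametric minimum cut

## 1. Introduction

Topkis [20] compared the optimal solutions of two problems on a lattice by an exchange argument. Given a solution of each problem, their meet is assigned to the first problem and their join to the second. This explains the monotone minimum cuts of Gallo, Grigoriadis and Tarjan [9]. Arai, Ueno and Kajitani (AUK) [3] found parametric networks whose minimum cuts are nested without being monotone. Brumelle, Granot and Liu (BGL) [4] traced this to a weaker exchange property, their Condition I, under which the problem that receives the meet may depend on the pair of solutions. See [11] for further classes of networks with nested cuts.

Exchanges with a fixed orientation also have an extensive theory for sums and probabilities. It includes the FKG inequality [7], Holley's coupling theorem [12] and the four functions theorem of Ahlswede and Daykin [2]. Holley's theorem shows, for instance, that Topkis's conclusion survives when optimal solutions are replaced by samples from Gibbs distributions. Our aim is to develop the corresponding theory when the orientation is free.

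The usual proof of the four functions theorem sums out one coordinate at a time, and this does not preserve a hypothesis with free orientation. We replace it by a decomposition, Theorem 1, which applies to every finite distributive lattice. It reduces an inequality between two products of sums, required for all log-supermodular weights, to weights on at most four points. Its main consequences are the following.

* In the four functions theorem, the orientation may be chosen separately for each pair of points, at the cost of a factor 9/8. This factor is independent of the lattice and is best possible (Theorem 5).
* Two measures can be coupled with comparable values, under every log-supermodular reweighting, exactly when they satisfy an explicit four-point inequality (Theorem 6). For strictly positive measures we also obtain a necessary and sufficient form of Holley's criterion (Theorem 7).
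* Suppose two submodular set functions have comparable minimizers under all common linear perturbations. Then their Gibbs distributions can be coupled with comparable values at every temperature (Theorem 9). This covers any two parameter values in the network classes of BGL, provided each node has a source arc and a sink arc.

Theorem 1 is modelled on the localization lemma for log-concave measures of Lovász and Simonovits [15] and Kannan, Lovász and Simonovits [13]. We take from that work the plan of repeated balanced splitting, the term *needle*, and the deduction of Corollary 2. Splitting by reweighting was suggested by Eldan's stochastic localization [6].

Earlier extensions of the four functions theorem include versions with more functions [1,17] and versions based on transport and entropy [10,16]. Seymour's inequality [18] for mutually incomparable families is the closest precursor of Theorem 6, and it concerns a single measure. We know of no earlier localization theorem for log-supermodular measures.

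Section 2 proves the localization theorem, and Section 3 treats the four functions theorem. Section 4 characterizes ordered couplings. Section 5 applies the characterization to parametric optimization and to cuts.

## 2. The localization theorem

Throughout, $\mathscr L$ is a finite distributive lattice. By Birkhoff's representation, we may regard it as a family of subsets of a finite set $V$ that is closed under union and intersection. For $x\in\mathscr L$ and $p\in V$, let $x_p=1$ if $p\in x$, and $x_p=0$ otherwise.

A *weight* is a nonnegative function on $\mathscr L$. For a weight $w$, a set $K\subseteq\mathscr L$ and a real function $F$, write
$$w(K)=\sum_{x\in K}w(x),\qquad \langle w,F\rangle=\sum_{x\in\mathscr L}w(x)F(x).$$
A weight is *log-supermodular* if
$$w(x)w(y)\le w(x\wedge y)\,w(x\vee y)\qquad\text{for all }x,y.$$
The support of such a weight is a sublattice. Log-supermodularity is preserved by products and by composition with lattice homomorphisms. Every weight supported on a chain is log-supermodular.

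A *square* is a set $\{x\wedge y,\,x,\,y,\,x\vee y\}$ with $x$ and $y$ incomparable. A *needle* is a weight $\psi$ whose support is

* a single point, or
* two comparable points, or
* a square on which $\psi(x)\psi(y)=\psi(x\wedge y)\psi(x\vee y)$.

Thus a normalized needle is the distribution of a fixed set to which at most two disjoint blocks are added by independent coin tosses. Needles are log-supermodular.

**Theorem 1** (*Localization theorem*). *Let $w$ be a log-supermodular weight on $\mathscr L$, and let $F$ be a real function with $\langle w,F\rangle=0$.*

(i) *The weight $w$ is a finite sum of needles $\psi$, each satisfying $\langle\psi,F\rangle=0$.*

(ii) *The needles can be chosen so that $F(x)F(y)<0$ whenever $x$ and $y$ are incomparable points of the same needle.*

**Proof.** We may assume $w\ne0$, and we use induction on the size of its support $S$. Call a function $\varphi:S\to[0,1]$ a *splitter* if

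* it takes both of the values $0$ and $1$,
* both $\varphi$ and $1-\varphi$ are log-supermodular on $S$, and
* $\langle w,F\varphi\rangle=0$.

If a splitter exists, then $w=w\varphi+w(1-\varphi)$. Both terms satisfy the hypotheses and have smaller support, so induction applies. Assume from now on that there is no splitter.

A *coordinate* is a nonconstant function on $S$ of the form $x\mapsto x_p$. Elements of $V$ that define the same function count as one coordinate. Consider two distinct coordinates $p$ and $q$.

We first show that $(x_p,x_q)$ takes all four values on $S$. Since $S$ is a sublattice, this is clear if both $(1,0)$ and $(0,1)$ occur. Suppose that $(0,1)$ does not occur. The coordinates are distinct and nonconstant, so the other three values do occur, and they form a chain. The functions $\varphi$ of $(x_p,x_q)$ then form a space of dimension three. Those with $\langle w,F\varphi\rangle=0$ form a subspace of dimension at least two, which contains the constants. A nonconstant member, shifted and scaled to have minimum $0$ and maximum $1$, is a splitter. This is a contradiction.

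Let $F_{ij}$ be the sum of $w(x)F(x)$ over the points with $(x_p,x_q)=(i,j)$, and let $\Delta_p=\langle w,Fx_p\rangle$. For $r,r'\in[0,1]$, define $\varphi$ to have the values
$$r,\quad 1,\quad 0,\quad r'\qquad\text{when}\qquad (x_p,x_q)=(0,0),\ (1,0),\ (0,1),\ (1,1),$$
respectively. As functions on $\{0,1\}^2$, both $\varphi$ and $1-\varphi$ are supported on chains. Hence both are log-supermodular on $S$. Since $\varphi$ is not a splitter, the function
$$\ell(r,r')=\langle w,F\varphi\rangle=rF_{00}+F_{10}+r'F_{11}$$
has no zero on $[0,1]^2$. It therefore has constant sign there. The four numbers $F_{ij}$ sum to zero, so
$$\ell(0,1)=\Delta_p,\qquad \ell(1,0)=-\Delta_q,\qquad \ell(0,0)=F_{10},\qquad \ell(1,1)=-F_{01}.$$
Consequently,
$$\Delta_p\Delta_q<0\qquad\text{and}\qquad F_{10}F_{01}<0. \tag{1}$$

Three real numbers cannot have pairwise opposite signs, so there are at most two coordinates. If there is at most one, then $w$ is a needle on one or two points. If there are two, then $S$ is a square, and (1) gives $F(x)F(y)<0$ at its incomparable points.

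It remains to treat a square on which $w(x)w(y)<w(x\wedge y)w(x\vee y)$. Choose a nonzero vector $z\in\mathbb R^S$ with $\sum_S z=\sum_S zF=0$. Consider the largest open interval of numbers $r$, containing $0$, on which $w+rz$ is positive on $S$ and satisfies this strict inequality. The interval is bounded, because $z$ has entries of both signs.

At each endpoint, $w+rz$ is log-supermodular and orthogonal to $F$. It is either a needle on $S$ or a weight with smaller support. Since $w$ is a convex combination of these two weights, induction completes the proof. □

In particular, suppose one expectation is maximized over the log-supermodular distributions for which another expectation has a prescribed value. If this problem is feasible, then it has a needle among its optimal solutions. We shall mostly use the following form of the theorem.

**Corollary 2.** *Let $\alpha,\beta,\gamma,\delta$ be weights on $\mathscr L$. The inequality*
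$$\langle w,\alpha\rangle\langle w,\beta\rangle\le\langle w,\gamma\rangle\langle w,\delta\rangle$$
*holds for every log-supermodular $w$ if and only if it holds for every needle.*

**Proof.** Suppose it holds for needles, and let $w\neq0$ be log-supermodular. We may assume that $\gamma$ is strictly positive, by adding a constant to it and letting the constant tend to zero.

Put $c=\langle w,\alpha\rangle/\langle w,\gamma\rangle$, and apply Theorem 1 to $F=\alpha-c\gamma$. Each resulting needle satisfies $\langle\psi,\alpha\rangle=c\langle\psi,\gamma\rangle$, and therefore $c\langle\psi,\beta\rangle\le\langle\psi,\delta\rangle$. Summing over the needles gives the result. □

For log-concave measures, localization extends to any fixed number of constraints [8]. The next result shows that on lattices one constraint is the limit.

**Proposition 3.** *For every $n\ge2$ there are functions $F_1,F_2$ on $\{0,1\}^n$, each with sum zero, that have the following property. If the constant weight $1$ is a finite sum of nonzero log-supermodular weights orthogonal to $F_1$ and $F_2$, then each summand has full support.*

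**Proof.** Choose distinct unit vectors $v_1,\dots,v_n\in\mathbb R^2$. Choose $\eta\in(0,1)$ so that $A_{pq}=1-\eta-v_p\cdot v_q$ is positive for all $p\ne q$. With $\sigma_p=2x_p-1$, define
$$(F_1,F_2)=\sum_p\sigma_pv_p,\qquad G=\sum_{p\ne q}A_{pq}\sigma_p\sigma_q .$$

Normalize one summand to a probability distribution, and let $m_p=\mathbb E\sigma_p$. Then $\sum_pm_pv_p=0$, which gives
$$\mathbb E\,G=\sum_{p\ne q}A_{pq}\operatorname{Cov}(\sigma_p,\sigma_q)+(1-\eta)\Big(\sum_pm_p\Big)^2+\eta\sum_pm_p^2 .$$
By the FKG inequality [7], increasing functions have nonnegative covariance under a log-supermodular distribution. Hence every term on the right is nonnegative.

The function $G$ sums to zero over the cube, so $\mathbb E\,G=0$ for each summand. All the means and covariances above therefore vanish, and each pair $(x_p,x_q)$ takes all four values on the support. The support is a sublattice, so taking intersections shows that it contains every singleton. It is then the whole cube. □

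## 3. A four functions theorem with free orientation

The theorem of Ahlswede and Daykin [2] states that if weights satisfy $\alpha(x)\beta(y)\le\gamma(x\wedge y)\delta(x\vee y)$ for all $x,y$, then $\alpha(\mathscr L)\beta(\mathscr L)\le\gamma(\mathscr L)\delta(\mathscr L)$. Following Condition I of BGL, we weaken the hypothesis to
$$\alpha(x)\beta(y)\le\max\{\gamma(x\wedge y)\delta(x\vee y),\ \gamma(x\vee y)\delta(x\wedge y)\}\qquad\text{for all }x,y. \tag{2}$$

Part (i) of the next lemma is the elementary step in the classical proof.

**Lemma 4.**

(i) *If $a,b,c,d\ge0$, $\max\{a,b\}\le\max\{c,d\}$ and $ab\le cd$, then $a+b\le c+d$.*

(ii) *Suppose that weights on a finite set $K$ satisfy $\alpha(x)\beta(y)\le\max\{\gamma(x)\delta(y),\gamma(y)\delta(x)\}$ for all $x,y$. Then $\alpha(K)\beta(K)\le\gamma(K)\delta(K)$. The inequality is strict if $\alpha(x)\beta(x)<\gamma(x)\delta(x)$ for some $x$.*

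**Proof.** (i) Let $M=\max\{c,d\}$, which we may assume is positive. From $(M-a)(M-b)\ge0$ we obtain $a+b\le M+ab/M\le c+d$.

(ii) For distinct $x$ and $y$, the hypotheses at $(x,x)$ and $(y,y)$ supply the product inequality needed in (i). Hence
$$\alpha(x)\beta(y)+\alpha(y)\beta(x)\le\gamma(x)\delta(y)+\gamma(y)\delta(x).$$
Sum over unordered pairs and add the diagonal terms. □

Thus (2) gives the classical conclusion on a chain. On general lattices the conclusion can fail, but only by a bounded factor.

**Theorem 5.** *If weights on a finite distributive lattice $\mathscr L$ satisfy* (2), *then*
$$\alpha(\mathscr L)\,\beta(\mathscr L)\le\tfrac98\,\gamma(\mathscr L)\,\delta(\mathscr L).$$
*The constant $9/8$ is best possible.*

**Proof.** On the square $\{0,a,b,1\}$, let $\alpha,\beta,\gamma,\delta$ be the indicators of $\{0,a,1\}$, $\{0,b,1\}$, $\{0,a,b,1\}$ and $\{0,1\}$. Then (2) holds, and the two products are $9$ and $8$.

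Now consider the upper bound. Multiplying all four weights by a needle preserves (2). By Corollary 2, applied with $\frac98\delta$ in place of $\delta$, and by Lemma 4, it suffices to treat $\mathscr L=\{0,a,b,1\}$. We write arguments as subscripts. By continuity, we may assume that $\gamma$ and $\delta$ are strictly positive. Put
$$R=\frac{\alpha(\mathscr L)\beta(\mathscr L)}{\gamma(\mathscr L)\delta(\mathscr L)},\qquad \rho=\frac\gamma\delta,$$
and assume $R>1$. Hypothesis (2) is invariant under each of the exchanges $\alpha\leftrightarrow\beta$, $\gamma\leftrightarrow\delta$, $a\leftrightarrow b$ and $0\leftrightarrow1$. In particular, we may assume $\rho_0\ge\rho_1$.

*Step 1: the orientation.* Suppose that $\rho_0\ge\rho_b$ and $\rho_a\ge\rho_1$. We show that the classical argument then applies. Let $P=\{0,a\}$ and $Q=\{b,1\}$. By (2),
$$\alpha_0\beta_b\le\gamma_0\delta_b,\qquad \alpha_a\beta_1\le\gamma_a\delta_1,\qquad \max\{\alpha_0\beta_1,\alpha_a\beta_b\}\le\gamma_0\delta_1 .$$
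The product of the first two inequalities, together with Lemma 4(i), gives $\alpha_0\beta_1+\alpha_a\beta_b\le\gamma_0\delta_1+\gamma_a\delta_b$. Thus $\alpha(P)\beta(Q)\le\gamma(P)\delta(Q)$. Exchanging $\alpha$ and $\beta$ gives $\alpha(Q)\beta(P)\le\gamma(P)\delta(Q)$.

Apply Lemma 4(ii) first to the chains $P$ and $Q$, and then to the two-element set $\{P,Q\}$. The result is $R\le1$, a contradiction.

The same argument excludes the case $\rho_0\ge\rho_a$ and $\rho_b\ge\rho_1$. Hence $\rho_a$ and $\rho_b$ are either both larger than $\rho_0$ or both smaller than $\rho_1$. The second case becomes the first under the exchanges $\gamma\leftrightarrow\delta$ and $0\leftrightarrow1$. We may therefore assume that
$$\max\{\alpha_z\beta_u,\ \alpha_u\beta_z\}\le\gamma_z\delta_u\quad(z\in\{a,b\},\ u\in\{0,1\}),\qquad \max\{\alpha_a\beta_b,\ \alpha_b\beta_a\}\le\gamma_0\delta_1. \tag{3}$$

*Step 2: removing four entries.* Let $\bar\alpha,\bar\beta,\bar\gamma,\bar\delta$ be the weights normalized to have sum $1$. They satisfy (2) with an additional factor $R$ on the left.

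We claim that $\bar\alpha-\bar\delta$ has strictly opposite signs at $a$ and $b$. Otherwise Theorem 1 writes the constant weight $1$ as a sum of needles $\psi$, supported on chains, with $\langle\psi,\bar\alpha\rangle=\langle\psi,\bar\delta\rangle>0$. Lemma 4(ii) gives $R\langle\psi,\bar\beta\rangle\le\langle\psi,\bar\gamma\rangle$ for each of them, and summing gives $R\le1$. The same reasoning applies to $\bar\beta-\bar\delta$.

After exchanging $a$ and $b$ if necessary, we have $\bar\alpha_a>\bar\delta_a$ and $\bar\alpha_b<\bar\delta_b$. Suppose that also $\bar\beta_a>\bar\delta_a$ and $\bar\beta_b<\bar\delta_b$. Since $\bar\alpha_a\bar\beta_a<\bar\gamma_a\bar\delta_a$, both $\bar\alpha_a$ and $\bar\beta_a$ are less than $\bar\gamma_a$. Hence both $\bar\alpha_a\bar\beta_b$ and $\bar\alpha_b\bar\beta_a$ are less than $\bar\gamma_a\bar\delta_b$. The strict form of Lemma 4(ii) now applies to the whole square and gives $1<1$. We conclude that
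$$\bar\alpha_b<\bar\delta_b<\bar\beta_b,\qquad \bar\beta_a<\bar\delta_a<\bar\alpha_a .$$

Replace $\alpha_b,\beta_a,\delta_a,\delta_b$ by zero. This preserves (3), and it preserves (2) on the chain $\{0,1\}$. It multiplies $R$ by
$$\frac{(1-\bar\alpha_b)(1-\bar\beta_a)}{1-\bar\delta_a-\bar\delta_b}\ge1 .$$
It is therefore enough to bound the new ratio.

*Step 3: the estimate.* Rescale $\gamma$ and $\delta$ by reciprocal factors so that $\delta_0+\delta_1=1$. Next multiply $\alpha,\beta,\gamma$ by positive factors $c,c',cc'$, chosen so that
$$\alpha_a=\gamma_a=:\xi,\qquad \beta_b=\gamma_b=:\zeta .$$
These operations preserve the ratio and the inequalities. By (3), we now have $\alpha_u,\beta_u\le\delta_u$ for $u=0,1$, and $\xi\zeta\le\gamma_0\delta_1$.

Put $A=\alpha_0+\alpha_1$, $B=\beta_0+\beta_1$ and $g=\gamma_0+\gamma_1$. Then $A,B\le1$, and Lemma 4(ii) gives $AB\le g$. The ratio to be bounded is $N/T$, where
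$$N=(\xi+A)(\zeta+B),\qquad T=\xi+\zeta+g .$$

*Case 1: $T\ge2$.* Using $g=(\gamma_0+\gamma_1)(\delta_0+\delta_1)$ and $\alpha_u\beta_u\le\gamma_u\delta_u$, we obtain
$$N-T\le\xi\zeta+AB-g\le\alpha_0\beta_1+\alpha_1\beta_0-\gamma_1\delta_0\le\delta_0(\alpha_1+\beta_1-\gamma_1).$$
By Lemma 4(i), $\alpha_1+\beta_1\le\gamma_1+\delta_1$. Hence $N-T\le\delta_0\delta_1\le\frac14\le T/8$.

*Case 2: $\frac12\le T\le2$.* We have $A+B\le1+AB\le1+g$, so $N\le(T+1)^2/4$. This is at most $9T/8$, because $(2T-1)(T-2)\le0$.

*Case 3: $T<\frac12$.* By symmetry, assume $B\le A$. Then $B\le\sqrt g$, and so $\zeta+B<\frac12-g+\sqrt g<1$. It follows that $N=\xi(\zeta+B)+A\zeta+AB\le T$. □

Indicator functions give the following extension of Daykin's inequality [5]. Let $A,B,C,D\subseteq\mathscr L$. Suppose that for each $x\in A$ and $y\in B$, one of $x\wedge y$ and $x\vee y$ lies in $C$ and the other lies in $D$. Then $|A||B|\le\frac98|C||D|$.

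## 4. Ordered couplings

A *coupling* of two distributions on $\mathscr L$ is a random pair $(X,Y)$ with these marginals. It is *ordered* if $X$ and $Y$ are comparable with probability one, and *monotone* if $X\preceq Y$ with probability one. Total variation distance is denoted by $d_{\rm TV}$.

For weights $\mu$ and $w$ with $\langle w,\mu\rangle>0$, let $\mu^w$ be the distribution proportional to $w\mu$. A log-supermodular $w$ can express a restriction to a sublattice, an additional submodular cost, or both.

Holley's theorem [12] provides a monotone coupling of two strictly positive distributions whenever
$$\mu(x)\nu(y)\le\mu(x\wedge y)\nu(x\vee y)\qquad\text{for all }x,y. \tag{4}$$
The corresponding condition for ordered couplings is the following.

**Condition Q.** *For all $x,y\in\mathscr L$,*
$$\sqrt{\mu(x)\nu(y)}\le\sqrt{\mu(y)\nu(x)}+\sqrt{\mu(x\wedge y)\nu(x\vee y)}+\sqrt{\mu(x\vee y)\nu(x\wedge y)} .$$

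The inequality is automatic for comparable $x$ and $y$. Neither weight is required to be log-supermodular.

**Theorem 6** (*Ordered coupling theorem*). *For weights $\mu$ and $\nu$ on a finite distributive lattice, the following are equivalent:*

(i) *Condition* Q *holds;*

(ii) *$\mu^w$ and $\nu^w$ have an ordered coupling for every log-supermodular $w$ for which both are defined.*

*In this case the coupling can be chosen so that*
$$\Pr(X\ne Y)\le2\,d_{\rm TV}(\mu^w,\nu^w). \tag{5}$$
*The constant $2$ is best possible.*

**Proof.** Assume (i). Condition Q is invariant under rescaling of either weight, so we may assume $\langle w,\mu\rangle=\langle w,\nu\rangle=1$. Apply Theorem 1 to $F=\mu-\nu$. For each resulting needle $\psi$, the measures $p=\psi\mu$ and $q=\psi\nu$ have the same total mass $m$. Put $d_\psi=\frac12\sum_x|p(x)-q(x)|$. These numbers sum to $d_{\rm TV}(\mu^w,\nu^w)$.

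It suffices to couple each pair $p,q$ on comparable points, with mass at most $2d_\psi$ off the diagonal, and to add the couplings. Needles with $m=0$ can be ignored.

Start with a coupling that puts mass $\min\{p(x),q(x)\}$ on $(x,x)$ for every $x$. Its mass off the diagonal is $d_\psi$. If $\psi$ is supported on a chain, nothing more is needed.

Otherwise write the support as $\{0,a,b,1\}$. The coupling charges at most one of $(a,b)$ and $(b,a)$. Say it gives mass $\eta\le d_\psi$ to $(a,b)$ and none to $(b,a)$. Since $\psi_a\psi_b=\psi_0\psi_1$, Condition Q holds for $p$ and $q$. The Cauchy–Schwarz inequality yields
$$p_aq_b\le(p_b+p_0+p_1)(q_a+q_1+q_0)=(m-p_a)(m-q_b),$$
that is, $p_a+q_b\le m$.

The pairs $(u,v)$ with $u\ne a$ and $v\ne b$ therefore carry mass $m-p_a-q_b+\eta\ge\eta$. Match an amount $\eta$ of this mass with the mass on $(a,b)$, and replace each matched $(a,b),(u,v)$ by $(a,v),(u,b)$. Both new pairs are comparable. The marginals are unchanged, and the mass off the diagonal grows by at most $\eta$. This proves (ii) and (5).

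Conversely, assume (ii). Let $a,b$ be incomparable points with $\mu_a\nu_b>0$, and denote their meet and join by $0$ and $1$. Take the needle $w$ with values $1,r,r',rr'$ at $0,a,b,1$. In an ordered coupling, the events $X=a$ and $Y=b$ are disjoint. Thus $\mu^w(a)+\nu^w(b)\le1$, which is equivalent to
$$\mu_a\nu_b\le\Big(\mu_b+\frac{\mu_0}{r'}+r\mu_1\Big)\Big(\nu_a+r'\nu_1+\frac{\nu_0}{r}\Big).$$
This holds for all $r,r'>0$. It remains true if $\varepsilon>0$ is added to each of the six values of $\mu$ and $\nu$ on the right. We can then choose $r$ and $r'$ so that the three terms in the first bracket are proportional to the three terms in the second. The Cauchy–Schwarz inequality becomes an equality, and letting $\varepsilon\to0$ gives Condition Q.

Finally, let $\mu$ and $\nu$ be uniform on the subsets $\{0,a,1\}$ and $\{0,b,1\}$ of a square. Condition Q holds, and $d_{\rm TV}(\mu,\nu)=\frac13$. In any ordered coupling, each of the disjoint events $X=a$ and $Y=b$ forces $X\ne Y$. Hence $\Pr(X\ne Y)\ge\frac23$. □

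The same method determines exactly how far Holley's hypothesis (4) can be weakened. Write $[x,y]=\mu(x)\nu(y)-\mu(y)\nu(x)$.

**Theorem 7.** *For strictly positive weights $\mu$ and $\nu$ on a finite distributive lattice, the following are equivalent:*

(i) *$\mu^w$ and $\nu^w$ have a monotone coupling for every nonzero log-supermodular $w$;*

(ii) *the ratio $\nu/\mu$ is nondecreasing, and for all incomparable $x$ and $y$,*
$$[x,y]\le[x\wedge y,\,x\vee y]+2\sqrt{[x\wedge y,\,x]\,[y,\,x\vee y]} .$$

**Proof.** By Strassen's theorem [19], a monotone coupling exists if and only if $\mu^w(U)\le\nu^w(U)$ for every upward closed set $U$. Apply Corollary 2 with $(\alpha,\beta,\gamma,\delta)=(\mu1_U,\nu,\mu,\nu1_U)$. It shows that (i) holds if and only if these inequalities hold for needles.

For needles on two points, they say that $\nu/\mu$ is nondecreasing. Assume this, and consider a needle with values $1,r,r',rr'$ on a square $\{0,a,b,1\}$. The inequalities for $\{1\}$ and $\{a,b,1\}$ hold because $\nu/\mu$ is largest at $1$ and smallest at $0$. The inequality for $\{a,1\}$ is
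$$(\mu_a+r'\mu_1)(\nu_0+r'\nu_b)\le(\mu_0+r'\mu_b)(\nu_a+r'\nu_1),$$
or equivalently
$$[0,a]+r'\big([0,1]-[a,b]\big)+r'^2\,[b,1]\ge0 .$$
The first and last coefficients are nonnegative. Hence this holds for all $r'>0$ exactly when $[a,b]\le[0,1]+2\sqrt{[0,a][b,1]}$. The set $\{b,1\}$ is symmetric. □

BGL showed that their pairwise condition yields a totally ordered selection for a whole family of problems. Condition Q does not have this property.

**Example 8.** For $i=1,2,3$, let $\mu_i$ be the product distribution on subsets of $\{1,2,3\}$ that includes $i$ with probability $\frac12$ and each other element with probability $\frac16$. For the pair $\mu_1,\mu_2$, Condition Q reads
$$\sqrt{\rho(y)}\le\sqrt{\rho(x)}+\sqrt{\rho(x\wedge y)}+\sqrt{\rho(x\vee y)},\qquad\text{where }\rho(x)=5^{x_2-x_1}.$$
This is immediate if the restrictions of $x$ and $y$ to $\{1,2\}$ are comparable. Otherwise it follows from $\sqrt5\le1/\sqrt5+2$. By symmetry, all three pairs satisfy Condition Q.

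In a coupling of all three distributions whose values form a chain, the events $X_i=\{i\}$ would be disjoint. This is impossible, since each has probability $25/72>1/3$.

## 5. Ordered random solutions and random cuts

Let $f:2^V\to\mathbb R$ be *submodular*, so that $f(x\cap y)+f(x\cup y)\le f(x)+f(y)$ for all $x,y$. Its *Gibbs distribution* at temperature $\tau>0$ is proportional to $e^{-f/\tau}$. This is the logit model of an imperfect optimizer, and it concentrates on the minimizers as $\tau\to0$. For $h\in\mathbb R^V$, write $f^h(x)=f(x)+\sum_{p\in x}h_p$.

Two submodular functions satisfy *Condition I* of BGL if the following holds for every minimizer $x$ of the first and every minimizer $y$ of the second: one of $x\cap y$ and $x\cup y$ minimizes the first function, and the other minimizes the second.

**Theorem 9.** *For submodular functions $f,g:2^V\to\mathbb R$, the following are equivalent:*

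(i) *for every $h$, some minimizer of $f^h$ is comparable with some minimizer of $g^h$;*

(ii) *for all $x,y\subseteq V$,*
$$f(x)+g(y)\ge\min\{f(x\cap y)+g(x\cup y),\ f(x\cup y)+g(x\cap y)\}; \tag{6}$$

(iii) *for every $h$, the functions $f^h$ and $g^h$ satisfy Condition* I;

(iv) *for every $h$ and every $\tau>0$, the Gibbs distributions of $f^h$ and $g^h$ at temperature $\tau$ have an ordered coupling.*

*The couplings in* (iv) *can be chosen to satisfy* (5).

**Proof.** Inequality (6) is unchanged when $f,g$ are replaced by $f^h,g^h$. Applying it to minimizers shows that (ii) implies (iii). Clearly (iii) implies (i).

Under (ii), the weights $e^{-f^h/\tau}$ and $e^{-g^h/\tau}$ satisfy Condition Q, because one of the last two terms on its right side already bounds the left side. Theorem 6 gives (iv) and (5).

For small $\tau$, each Gibbs distribution gives probability greater than $\frac12$ to its set of minimizers. In an ordered coupling, both values are then minimizers with positive probability. Hence (iv) implies (i).

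It remains to show that (i) implies (ii). First take $x=z\cup\{p\}$ and $y=z\cup\{q\}$, where $p$ and $q$ are distinct and lie outside $z$. Put $u=x\cup y$. If (6) fails, we can choose $h_p$ and $h_q$ with
$$g(y)-g(u)<h_p<f(z)-f(x),\qquad f(x)-f(u)<h_q<g(z)-g(y).$$
Choose the remaining entries of $h$ very negative on $z$ and very positive outside $u$, so that all minimizers lie in $\{z,x,y,u\}$.

Now $f^h(x)$ is smaller than both $f^h(z)$ and $f^h(u)$. By submodularity, it is also smaller than $f^h(y)$. Thus $x$ is the unique minimizer of $f^h$. Likewise $y$ is the unique minimizer of $g^h$, contrary to (i). So (6) holds for all pairs of this form.

For a real number $c$, let $k=\min\{f,\,g+c\}$. (Lovász [14] observed that such a minimum is submodular when $f-g$ is monotone.) For pairs of the above form we have
$$k(x)+k(y)\ge k(x\cap y)+k(x\cup y).$$
Indeed, if the same function attains the minimum at $x$ and $y$, this follows from its submodularity. Otherwise it follows from (6). These local inequalities imply that $k$ is submodular on $2^V$.

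Finally, let $x$ and $y$ be arbitrary, and take $c=f(x\cap y)-g(x\cap y)$. Then
$$f(x)+g(y)+c\ge k(x)+k(y)\ge k(x\cap y)+k(x\cup y).$$
The last expression equals $c$ plus the right side of (6). □

We now turn to networks. Consider a directed network with source $s$, sink $t$ and remaining nodes $V$. A set $x\subseteq V$ represents the cut with source side $x\cup\{s\}$. Its capacity at parameter $\lambda$ is a submodular function $f_\lambda(x)$. A *random cut* at $\lambda$ is a sample from the Gibbs distribution of $f_\lambda$.

A G³T class, as defined by BGL, consists of all positive capacity functions that vary on prescribed arcs and obey prescribed restrictions on the directions of change. Theorem 12 of [4] shows that, under the topological Condition II of that paper, every member of the class has a totally ordered selection of minimum cuts.

**Corollary 10.** *Suppose that every node of $V$ has an arc from $s$ and an arc to $t$. Let $\mathscr F$ be a G³T class all of whose members have a totally ordered selection of minimum cuts, for example a class satisfying Condition* II. *For every member of $\mathscr F$, every temperature and any two parameter values, the two random cuts have an ordered coupling satisfying* (5).

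**Proof.** Given $h$, add $\max\{h_p,0\}$ to the capacity of $(p,t)$ and $\max\{-h_p,0\}$ to the capacity of $(s,p)$, for every $p$ and every parameter value. The new capacity function is still in $\mathscr F$. Its cut function is $f_\lambda^h$ plus a constant. Thus (i) of Theorem 9 holds for any two parameter values. □

For changes at a single node, which include the AUK setting, Holley's theorem already suffices to couple all parameter values at once.

**Proposition 11.** *Let the parameter set $\Lambda$ be finite, and suppose that only the capacities of arcs incident to one node $v\in V$ vary. Suppose that the capacity vectors of the arcs leaving $v$ are totally ordered componentwise as $\lambda$ ranges over $\Lambda$, and likewise those of the arcs entering $v$. Then, at every temperature, the random cuts for all $\lambda\in\Lambda$ have a coupling whose values form a chain.*

**Proof.** Condition on the side of $v$. On subsets of $V\setminus\{v\}$, the cut function becomes $f_0^h$ plus a constant, where $f_0$ is submodular and independent of $\lambda$ and of the side. If $v$ is on the sink side, then $h_u=c(\lambda;u,v)\ge0$. If it is on the source side, then $h_u=-c(\lambda;v,u)\le0$.

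These $2|\Lambda|$ vectors can be listed in componentwise nonincreasing order, with the sink-side vectors first. Consecutive conditional distributions in this list satisfy (4). Composing their monotone couplings gives an increasing sequence of $2|\Lambda|$ random sets.

For each $\lambda$, choose the side of $v$ with its correct probability, independently of this sequence, and use the corresponding set. The resulting cuts have the required distributions and form a chain. □

We have not settled the general case of three or more parameter values. Specifically, we do not know whether submodular functions that satisfy (6) pairwise always have Gibbs distributions that can be coupled on a single random chain. Example 8 shows that Condition Q would be too weak a hypothesis for this. Proposition 3 shows that Theorem 1 cannot simply be extended to balance three measures at once.
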